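\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cR}{\mathcal{R}}

\title{Convergence Theorems for the Non-Local Means Filter\\ beyond Second-Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Non-Local Means filter, without sample splitting, for an image of $n$ pixels and H\"older smoothness $\beta>2$ in additive Gaussian noise. Linear filters with non-negative weights have a worst-case risk of order at least $n^{-2/3}$. We prove that Non-Local Means does better at pixels where the gradient is not zero (and not diagonal, if the search window is a square). For $2<\beta\le4$ and suitable parameters, its risk is $O(n^{-(\beta+6)/(\beta+10)})$ with a Lipschitz patch kernel and $O(n^{-(4\beta+16)/(5\beta+26)})$ with the rectangular one. Among large patches and filtering parameters that are not below the noise level of the patch distances, these rates are exact, and they saturate at $n^{-5/7}$ and $n^{-16/23}$ for $\beta\ge4$. For $2<\beta\le3$, with a Lipschitz kernel, round windows and parameters selected from the data at each pixel, the first rate holds for the mean error over the interior of the image, with no condition on the gradient.
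\end{abstract}

\section{Introduction}

Let $\mathbf I=\{1/N,\dots,1\}^2$ be the grid of $n=N^2$ pixels, and suppose that an unknown image $f:[0,1]^2\to\mathbf R$ is observed through
\[
Y(x)=f(x)+\varepsilon(x),\qquad x\in\mathbf I,
\]
where the $\varepsilon(x)$ are independent $\mathcal N(0,\sigma^2)$ variables. The Non-Local Means filter of Buades, Coll and Morel (2005 \cite{BCM}) restores $f(x_0)$ by a weighted mean over a search window of radius $h$. A pixel receives a weight proportional to $e^{-d^2/H^2}$, where $d$ is the distance between the data patches of radius $\eta$ around that pixel and around $x_0$.

Jin, Grama and Liu (2012 \cite{JGL}) proved the risk bound $O(n^{-\beta/(\beta+1)})$ for a version of the filter in which the pixels are split into two sets. Their hypothesis $|f(x)-f(y)|\le L\|x-y\|_\infty^\beta$ admits non-constant images only for $\beta\le1$, so the best rate it gives is $n^{-1/2}$. Maleki, Narayan and Baraniuk (2012 \cite{MNB}) and Arias-Castro, Salmon and Willett (2012 \cite{ASW}) obtained rates for images with edges. In \cite{ASW}, higher smoothness is exploited by replacing the weighted mean with a local polynomial fit, whose weights have both signs. Buades, Coll and Morel (2006 \cite{BCM2}) expanded noise-free neighborhood filters along and across level lines, and Singer, Shkolnisky and Nadler (2009 \cite{SSN}) interpreted the bias of such filters as the drift of a diffusion. These two works underlie our view of the bias. Postec, Froment and Vedel (2013 \cite{PFV}) showed experimentally that noise in the patch distances degrades the filter. Landa, Coifman and Kluger (2021 \cite{LCK}) showed that unequal noise magnitudes distort row-normalized Gaussian weights.

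On smooth images the known rates do not show any benefit from comparing patches. The bound of \cite{JGL} remains true for $H=\infty$, that is, for a plain local average. The local average already attains the minimax rate $n^{-\beta/(\beta+1)}$ for all $\beta\le2$ at interior pixels, and its rate stays at $n^{-2/3}$ for $\beta>2$ (see \cite{FG,Stone}). Since the weights of Non-Local Means are non-negative, one might expect it to saturate in the same way. We know of no faster rate proved for it on H\"older classes.

In this paper we show that it does not saturate there. At a pixel with non-degenerate gradient, the filter attains a rate $n^{-r}$ with $r>2/3$ for every $\beta>2$, and no splitting is needed. The idea is to take $H\ll h\ll\eta$. The weights then concentrate on a thin strip that bends with the level line, and the bias is of order $H^2$ instead of $h^2$. The gain is limited by fluctuations of the noise energy in the patches, which displace the strip at random. We prove a matching lower bound in the range of filtering parameters in which the proof of \cite{JGL} operates. In that range this determines the optimal orders of the parameters for $\beta>2$. It also shows that the filter does not reach the minimax rate, which local polynomials do attain.

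Section \ref{s:main} gives non-asymptotic bounds for an Oracle and for the filter. Section \ref{s:conv} contains the rate of convergence and the lower bound. Section \ref{s:choice} removes the condition on the gradient, for the mean error, by a local choice of the parameters. We conclude in Section \ref{s:concl}, and all proofs are in Section \ref{s:proofs}.

\section{Main results}\label{s:main}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm. Fix $d_0\in(0,1/2)$, let $\mathbf I_0$ be the set of pixels at distance more than $d_0$ from the border, and let $x_0\in\mathbf I_0$. We always assume $h\ge1/N$ and $h+\eta\le d_0$.

The search window is $x_0+W$, where $W$ is either the square $[-h,h]^2$ or the disc of radius $h$. Let $\T$ be the set of non-zero points of $N^{-1}\mathbf Z^2$ in $W$. Patches are weighted by $\kappa(y)\propto K(y/\eta)$, $y\in N^{-1}\mathbf Z^2$, with $\sum_y\kappa(y)=1$. The kernel $K\ge0$ satisfies $K(-y)=K(y)$ and vanishes outside $[-1,1]^2$. We consider two cases:
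\[
\gamma=1:\ K=\mathbf 1_{[-1,1]^2};\qquad\qquad \gamma=2:\ K\text{ is Lipschitz on }\mathbf R^2\text{ and }K(0)>0 .
\]
The theorem of \cite{JGL} concerns the square window and $\gamma=1$. The Non-Local Means filter is
\begin{equation}\label{nlm}
\widehat f(x_0)=\frac{\sum_{t\in\T}e^{-d_t^2/H^2}Y(x_0+t)}{\sum_{t\in\T}e^{-d_t^2/H^2}},\qquad
d_t^2=\sum_y\kappa(y)\big(Y(x_0+y+t)-Y(x_0+y)\big)^2,
\end{equation}
and its risk is $R(f)=\E(\widehat f(x_0)-f(x_0))^2$. The central pixel has weight zero, which is one of the conventions compared in \cite{Salmon}. Put
\[
m=n\eta^2,\qquad \lambda=\frac{\sigma^2}{H^2\sqrt m}.
\]
Thus $m$ is the order of the number of pixels in a patch, and $\lambda$ is the order of the random error in the exponents $d_t^2/H^2$.

For $\beta>2$, the class $\mathcal H_\beta(L)$ consists of the images whose partial derivatives of orders $1,\dots,k=\lceil\beta\rceil-1$ are bounded by $L$, those of order $k$ being $(\beta-k)$-H\"older with constant $L$. For $\delta>0$, the class $\mathcal F_\beta(L,\delta)$ consists of the $f\in\mathcal H_\beta(L)$ such that
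\[
|\nabla f(x_0)|\ge\delta\quad\text{(round window)},\qquad
\big|\,|\partial_1f(x_0)|-|\partial_2f(x_0)|\,\big|\ge\delta\quad\text{(square window)}.
\]
The second condition keeps the level line away from the corners of the window.

\subsection{The Oracle with patch similarity}

Let $\Delta_t(y)=f(x_0+y+t)-f(x_0+y)$, and define
\[
\rho^2(t)=\sum_y\kappa(y)\Delta_t(y)^2,\qquad \omega(t)=e^{-\rho^2(t)/H^2},\qquad p_t=\frac{\omega(t)}{\sum_{s\in\T}\omega(s)}.
\]
Following the plan of \cite{JGL}, we first study an Oracle, $f^*(x_0)=\sum_{t\in\T}p_tY(x_0+t)$. Its similarity function is the distance between noise-free patches, whereas \cite{JGL} uses the difference between the central pixels.

\begin{theorem}\label{t1}
Let $2<\beta\le4$ and $f\in\mathcal F_\beta(L,\delta)$. There are $\epsilon_0,C>0$, depending only on $\beta,L,\delta,d_0,K$, such that the conditions
\begin{equation}\label{cond}
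(\epsilon_0N)^{-1}\le H\le h\le\eta\le\epsilon_0,\qquad h^2\le H,\qquad \eta^{\beta-2}h^2\le H^2
\end{equation}
imply
\[
\E\big(f^*(x_0)-f(x_0)\big)^2\le C\Big(H^4+\frac1n+\frac{\sigma^2}{nhH}\Big).
\]
\end{theorem}

The proof is in Section \ref{p1}. The Oracle averages about $nhH$ pixels whose brightness differs from $f(x_0)$ by about $H$, so the bias $H^2$ results from cancellation. This cancellation is lost in the bound $\sum p_t|f(x_0+t)-f(x_0)|$ used in \cite{JGL}.

\subsection{From the Oracle to the Non-Local Means filter}

\begin{theorem}\label{t2}
Let $2<\beta\le4$ and $f\in\mathcal F_\beta(L,\delta)$. There are $\epsilon_0,C>0$, depending only on $\beta,L,\delta,d_0,K$, such that if \eqref{cond} holds, $h\le\sigma$ and $\lambda\le1$, then
\begin{equation}\label{bound}
R(f)\le C\Big(H^4+\frac{\sigma^2}{nhH}+\frac{\sigma^4}{n\,\eta^{2+\gamma}H^{2-\gamma}}\Big).
\end{equation}
The bound remains true if the central pixel is included in \eqref{nlm} with any weight between zero and the largest of the other weights.
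\end{theorem}

The proof is in Section \ref{p2}. The last term in \eqref{bound} is the cost of estimating the weights. It comes from the noise energy $\sum_y\kappa(y)\varepsilon(x_0+y+t)^2$, which varies slowly with $t$ and favors one side of the level line.

\section{Convergence theorems of Non-Local Means}\label{s:conv}

For $2<\beta\le4$, define an exponent $r$ and three parameters by
\begin{equation}\label{par}
\renewcommand{\arraystretch}{2}
\begin{array}{c|c|c|c|c}
 & r&\eta&h&H\\\hline
\gamma=1&\dfrac{4\beta+16}{5\beta+26}&n^{-2/(5\beta+26)}&\eta^3&\eta^{(\beta+4)/2}\\
\gamma=2&\dfrac{\beta+6}{\beta+10}&n^{-1/(\beta+10)}&\eta^{(10-\beta)/4}&\eta^{(\beta+6)/4}
\end{array}
\end{equation}
For $\beta>4$ use the values at $\beta=4$, where $r=16/23$ and $r=5/7$ respectively. In all cases $r>2/3$.

\begin{theorem}\label{t3}
Let $\beta>2$ and $\sigma>0$ be fixed. With the parameters \eqref{par}, the filter \eqref{nlm} satisfies
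\[
\sup_{f\in\mathcal F_\beta(L,\delta)}\E\big(\widehat f(x_0)-f(x_0)\big)^2=O(n^{-r}).
\]
\end{theorem}

The proof is in Section \ref{p3}. When $L\ge2\delta$, no mean with deterministic weights $w_t\ge0$ attains this rate. Indeed, let $V=\sum w_t|t|^2$ and let $a$ be a small constant. On one of the two images $f(x_0+t)=\delta t_1\pm a|t|^2$ the absolute bias is at least $aV$. Half of the weight lies on $O(1+nV)$ pixels, so the risk is at least $cV^2+c/(1+nV)\ge c'n^{-2/3}$.

\begin{theorem}\label{t4}
Let $\beta>2$, $L\ge2\delta$, $\sigma>0$ and $\Lambda>0$. There are $c,m_0,n_0>0$ such that, for $n\ge n_0$ and all $(h,\eta,H)$ with $m\ge m_0$ and $\lambda\le\Lambda$, the filter \eqref{nlm} satisfies
\[
\sup_{f\in\mathcal F_\beta(L,\delta)}R(f)\ge c\,n^{-r},\qquad\qquad \sup_{f\in\mathcal H_\beta(L)}R(f)\ge c\,n^{-2/3}.
\]
If the first supremum is $O(n^{-r})$ along a sequence of such parameters, then $\eta$ and $H$ have the orders given in \eqref{par}, and so does $h$ when $\beta<4$.
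\end{theorem}

The proof is in Section \ref{p4}. The restriction $\lambda\le\Lambda$ says that $H^2$ is at least of the order of the error in the patch distances, as the proof in \cite{JGL} also requires. The second inequality shows that the pointwise gain needs a condition on the gradient. In \eqref{par} the patch is larger than the search window, as it is in the sizes $21\times21$ and $13\times13$ found experimentally in \cite{JGL}.

\section{Local choice of the parameters}\label{s:choice}

Local tuning of the filter was proposed in \cite{KB,DAG}. We give a rule for which the new rate holds on the whole H\"older ball, for the mean error. Let $2<\beta\le3$ and $\gamma=2$, and let the window be round. At a pixel $x$ put
\begin{equation}\label{gA}
g=|\nabla f(x)|,\qquad A=\max\Big\{n^{-\frac{\beta-2}{24}},\ g^{\frac{\beta-2}{\beta-1}},\ \max_{i,j}|\partial_i\partial_jf(x)|\Big\},\qquad g_*=(A^{10}/n)^{1/18}.
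\end{equation}

\noindent\textbf{Algorithm.} For each $x\in\mathbf I_0$:
\begin{enumerate}
\item Fit a quadratic polynomial to $Y$ by least squares on the square of radius $n^{-1/10}$ around $x$. Compute $g$ and $A$ for this polynomial, and round them up to integer powers of two, $\tilde g$ and $\tilde A$. Put $\tilde g_*=(\tilde A^{10}/n)^{1/18}$.
\item If $\tilde g<C_1\tilde g_*$, apply \eqref{nlm} at $x$ with $H=\infty$ and $h=(\tilde A^2n)^{-1/6}$.
\item Otherwise put $\ell=\tilde g/\tilde A$ and $\eta_1=(\tilde g_*/\tilde g)^{18/(\beta+10)}$, and apply \eqref{nlm} at $x$ with
\[
\eta=\ell\eta_1,\qquad h=\tilde g\ell^2\eta_1^{(10-\beta)/4},\qquad H=(\tilde g\ell)^2\eta_1^{(\beta+6)/4}.
\]
\end{enumerate}
If $\T$ is empty or the windows leave the image, return $Y(x)$.

\begin{theorem}\label{t5}
Let $2<\beta\le3$, $\gamma=2$, and let the window be round. If $C_1$ is large enough, depending on $\beta,L,\sigma,d_0,K$, then the output $\widehat f$ of the algorithm satisfies
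\[
\sup_{f\in\mathcal H_\beta(L)}\ \frac1n\sum_{x\in\mathbf I_0}\E\big(\widehat f(x)-f(x)\big)^2=O\big(n^{-(\beta+6)/(\beta+10)}\big).
\]
\end{theorem}

The proof is in Section \ref{p5}.

\section{Conclusion}\label{s:concl}

For images of smoothness $\beta>2$, comparing patches improves on local averaging by a power of $n$ at pixels with non-degenerate gradient. For large patches and bounded $\lambda$, the exact exponent is given by \eqref{par}, and it is strictly better for a Lipschitz patch kernel than for the rectangular one. We have not proved a lower bound outside that range, nor that the rate in Theorem \ref{t5} is the best for locally tuned filters. The results concern orders of magnitude, and we report no simulations.

\section{Proofs of the main results}\label{s:proofs}

The filter commutes with the addition of a constant. We therefore translate so that $x_0=0$ and $f(0)=0$. The constants $c,C>0$ may change from line to line. The functions $\Delta_t$, $\rho$ and $\omega$ are defined for real $t$, and $|\nabla\rho^2|\le C\rho$. For $m$ large and lattice points $t,s$, the assumptions on $K$ give
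\begin{equation}\label{ker}
\max\kappa\asymp\kappa(0)\asymp\frac1m,\quad \sum_y\kappa(y)(y\cdot t)^2\asymp\eta^2|t|^2,\quad
\sum_y\big(\kappa(y-t)-\kappa(y-s)\big)^2\le\frac Cm\Big(\frac{|t-s|}\eta\Big)^\gamma .
\end{equation}

\subsection{Proof of Theorem \ref{t1}}\label{p1}

We prove the bias estimate in a vector-valued form, which is needed for Theorem \ref{t2}.

\begin{lemma}\label{l1}
Assume the hypotheses of Theorem \ref{t1}. Then
\begin{equation}\label{mass}
\sum_\T\omega\asymp\sum_\T\omega^{1/2}\asymp nhH,\qquad |f|\le C(H+\rho)\ \text{ on }W.
\end{equation}
Moreover, let $X_t$, $t\in N^{-1}\mathbf Z^2$, be elements of a Hilbert space with $\|X_t\|\le1$ and $\|X_t-X_s\|\le\lambda_0(|t-s|/\eta)^{\gamma/2}$ for some $\lambda_0\ge0$. Then
\[
\Big\|\sum_{t\in\T}p_tf(t)X_t\Big\|\le C\Big(H^2+\frac1N+\lambda_0H\Big(\frac H\eta\Big)^{\gamma/2}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: expansions.} Let $\nu=\min(\beta-1,2)$. By \eqref{cond},
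\[
\eta^2h^2\le\eta^\nu h^2\le\eta^{\beta-2}h^2\le H^2 .
\]
Put $z(t)=\sum_y\kappa(y)\Delta_t(y)$ and $\phi_y(t)=\Delta_t(y)-z(t)$. Then $\rho^2=z^2+q$, where $q=\sum_y\kappa(y)\phi_y^2$. Let $D=z-f$. Since $\kappa$ is even, Taylor's formula applied to $\nabla f$ and $\nabla^2f$ gives, on a fixed neighborhood of $0$,
\begin{equation}\label{D}
D(0)=0,\qquad\nabla D=O(\eta^\nu),\qquad\nabla^2D=O(\eta^{\beta-2}).
\end{equation}
Also $\phi_y(0)=0$, $\nabla\phi_y=O(\eta)$ and $\nabla^2\phi_y=O(\eta^{\nu-1})$. The quadratic form $q_0(t)=\sum_y\kappa(y)(\nabla\phi_y(0)\cdot t)^2$ has coefficients $O(\eta^2)$, and
\begin{equation}\label{q}
\nabla q(t)=O(\eta^2|t|),\qquad \nabla(q-q_0)(t)=O(\eta^\nu|t|^2).
\end{equation}

\emph{Step 2: coordinates.} For small $\epsilon_0$, the vector $\nabla z(0)$ satisfies the gradient condition with $\delta/2$. Write $t=s_1\mathbf e_1+s_2\mathbf e_2$, where $\nabla z(0)\cdot\mathbf e_2=0$ and $\nabla z(0)\cdot\mathbf e_1\ge\delta/2$. For the disc take an orthonormal basis. For the square, exchanging the axes if necessary, take $\mathbf e_1=(\pm1,0)$ and $\mathbf e_2=(k,1)$ with $|k|\le1-c$. This change of variables preserves area and has bounded distortion. We use the coordinates $s$ for the rest of the proof. For both windows,
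\begin{equation}\label{incl}
\{|s_2|\le h-Cs_1^2/h\}\subset W\subset\Sigma:=\{|s_1|\le d_1,\ |s_2|\le h\}.
\end{equation}
Here the constant $d_1$, and then $\epsilon_0$, are chosen so small that $\partial_1z\ge\delta/4$ on $\Sigma$.

We have $z(0,s_2)=O(h^2)=O(H)$. By Step 1, $\sqrt q+|D|\le C\eta|s|\le C(H+|s_1|)$. Hence, on $\Sigma$,
\[
c|s_1|-CH\le|z|\le\rho,\qquad \rho+|f|\le C(H+|s_1|).
\]
Since $NH$ is large, \eqref{mass} follows. Let $G$ denote any function of the form $Ce^{-cs_1^2/H^2}$, with constants that may change. In this notation $|s_1|G\le HG$ and $|s|G\le hG$, and on $\Sigma$
\begin{equation}\label{env}
\omega\le e^{-z^2/H^2}\le G,\qquad|\omega f|\le HG,\qquad|\nabla(\omega f)|\le G.
\end{equation}

\emph{Step 3: cancellation across the level line.} For fixed $s_2$, integrate the identity
\[
\partial_1\Big(\frac{\omega}{\partial_1z}\Big)=-\frac{\omega}{H^2}\Big(2z+\frac{\partial_1q}{\partial_1z}\Big)-\omega\,\frac{\partial_1^2z}{(\partial_1z)^2}
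\]
over $|s_1|\le d_1$. The boundary terms are $O(e^{-c/H^2})$. Since $f=z-D$, we obtain
\[
\int\omega f\,ds_1=-\int\omega\Big(D+\frac{\partial_1q}{2\partial_1z}\Big)ds_1+O(H^3).
\]
By \eqref{D} and \eqref{q}, the expression in parentheses equals $\mathbf c\cdot s+O(\eta^{\beta-2}|s|^2)$ for a fixed vector $\mathbf c=O(\eta^\nu)$. Therefore
\begin{equation}\label{row}
\int\omega f\,ds_1=-\mathbf c\cdot\int s\,\omega\,ds_1+O(H^3)=O(\eta^\nu hH+H^3)=O(H^3/h).
\end{equation}

\emph{Step 4: cancellation along the level line.} Let $\Sigma'=\{s\in\Sigma:|z(s)|\le\delta d_1/8\}$. On each row of $\Sigma'$, the function $z$ increases from $-\delta d_1/8$ to $\delta d_1/8$. Hence there is a $C^1$ involution $\iota$ of $\Sigma'$ that changes the signs of both $z$ and $s_2$. Since $z(-s)=-z(s)+O(|s|^2)$, we have $\iota s=-s+O(|s|^2)$. The absolute Jacobian of $\iota$ is $j(s)=\partial_1z(s)/\partial_1z(\iota s)=1+O(|s|)$. By \eqref{q}, $q(\iota s)-q(s)=O(\eta^\nu|s|^3)$. Consequently
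\[
|\omega(\iota s)j(s)-\omega(s)|\le\big(h+\eta^\nu h^3/H^2\big)G\le hG,
\]
and
\[
2\Big|\int_{\Sigma'}s\,\omega\Big|=\Big|\int_{\Sigma'}\big(s\,\omega(s)+(\iota s)\,\omega(\iota s)j(s)\big)ds\Big|\le\int_\Sigma h^2G\le Ch^3H.
\]
The set $\Sigma\setminus\Sigma'$ contributes $O(he^{-c/H^2})=O(h^3H)$ to $\int s\,\omega$. Integrating the first equality of \eqref{row} in $s_2$ gives
\[
\int_\Sigma\omega f=O(\eta^\nu h^3H+H^3h)=O(H^3h).
\]

\emph{Step 5: return to the window.} The set $\Omega=\Sigma\setminus W$ is symmetric about $0$, and $\int_\Omega G\le CH^3/h$ by \eqref{incl}. Since $\Delta_s+\Delta_{-s}=O(|s|^2)$, both $f(s)+f(-s)$ and $\rho(s)-\rho(-s)$ are $O(|s|^2)$. Thus $|(\omega f)(s)+(\omega f)(-s)|\le h^2G$. It follows that $\int_\Omega\omega f=O(H^3h)$, while $\int_\Omega|\omega f|=O(H^4/h)$. Together with Steps 3 and 4, this gives
\begin{equation}\label{two}
\Big|\int_W\omega f\Big|\le CH^3h,\qquad \int\Big|\int\omega f\,\mathbf 1_W\,ds_1\Big|\,ds_2\le CH^3.
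\end{equation}

Extend $X$ to the plane so that it is constant on the square cell around each lattice point. Decompose $X_s=X_0+(X_{(0,s_2)}-X_0)+(X_s-X_{(0,s_2)})$. Apply \eqref{two} to the first two terms and \eqref{env} to the third. Using $1/N\le H$ and $(h/H)^{\gamma/2}\le h/H$, we get
\[
\Big\|\int_W\omega fX\Big\|\le CH^3h+C\lambda_0\Big(\frac h\eta\Big)^{\gamma/2}H^3+C\lambda_0\Big(\frac H\eta\Big)^{\gamma/2}H^2h
\le ChH\Big(H^2+\lambda_0H\Big(\frac H\eta\Big)^{\gamma/2}\Big).
\]
Finally,
\begin{equation}\label{riem}
\Big\|\frac1n\sum_\T\omega fX-\int_W\omega fX\Big\|\le\frac{ChH}N.
\end{equation}
Indeed, the point $0$ may be added to $\T$ because $f(0)=0$. On the cells contained in $W$ use $|\nabla(\omega f)|\le G$. On the cells meeting $\partial W$, whose total area is $O(h/N)$, use $|\omega f|\le CH$. Division by $n^{-1}\sum_\T\omega\asymp hH$ completes the proof.
\end{proof}

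With $X_t=1$, the lemma bounds the bias of the Oracle by $C(H^2+1/N)$. Its variance is at most $\sigma^2\max p_t\le C\sigma^2/(nhH)$. This proves Theorem \ref{t1}.

\subsection{Proof of Theorem \ref{t2}}\label{p2}

Put
\[
\xi=\varepsilon/\sigma,\qquad\theta=\frac{\sigma^2}{mH^2}=\frac\lambda{\sqrt m},\qquad k_t=1+\frac{\rho^2(t)}{H^2},\qquad\Delta_t^*=\max_{\kappa(y)>0}|\Delta_t(y)|.
\]
We first record some facts that are also used in Section \ref{p4}. Define
\[
\mathcal E_t=\sum_y\kappa(y-t)(\varepsilon(y)^2-\sigma^2),\qquad
\mathcal C_t=\sum_y\kappa(y)\varepsilon(y)\varepsilon(y+t),
\]
\[
\mathcal L_t=\sum_y\kappa(y)\Delta_t(y)\big(\varepsilon(y+t)-\varepsilon(y)\big).
\]
Then $d_t^2=\rho^2(t)+2\sigma^2+\mathcal E_0+\mathcal E_t-2\mathcal C_t+2\mathcal L_t$. Hence the weights in \eqref{nlm} are proportional to $p_te^{u_t}$, where
\[
u_t=-H^{-2}(\mathcal E_t-2\mathcal C_t+2\mathcal L_t)=-\xi^\top A_t\xi+\operatorname{tr}A_t+\zeta_t\cdot\xi
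\]
for a symmetric matrix $A_t$ and a vector $\zeta_t$. For indices in $\T$, the families $\mathcal E$, $\mathcal C$ and $\mathcal L$ are mutually uncorrelated. The variables $\mathcal C_t$ and $\mathcal C_s$ are uncorrelated unless $s=\pm t$. The variances $\Var\mathcal E_t=2\Var\mathcal C_t=2\sigma^4\sum\kappa^2$ do not depend on $t$. By \eqref{ker},
\begin{equation}\label{coef}
\max_y\sum_{y'}|A_t(y,y')|\le C\theta,\quad\|A_t\|_{\rm HS}\le C\lambda,\quad
\|\zeta_t\|_\infty\le\frac{C\theta\Delta_t^*}\sigma,\quad|\zeta_t|^2\le\frac{C\lambda^2\rho^2(t)}{\sigma^2}\le C\theta k_t .
\end{equation}
If $V$ is a centered polynomial of degree two in $\xi$, whose quadratic part has operator norm $O(\theta)$, and if $\theta$ is small, then
\begin{equation}\label{mgf}
\ln\E e^V=\tfrac12(1+O(\theta))\Var V.
\end{equation}
Indeed, after a rotation $V=\sum a_i(\xi_i^2-1)+\sum b_i\xi_i$. The left side is then $\sum\big(-\frac12\ln(1-2a_i)-a_i+\frac{b_i^2}{2(1-2a_i)}\big)$, and $\Var V=\sum(2a_i^2+b_i^2)$.

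Now assume the hypotheses of Theorem \ref{t2}. Then $\theta\le\epsilon_0$. For small $\epsilon_0$, \eqref{mass} gives
\begin{equation}\label{mom}
\sum p_tk_t^2e^{C\theta k_t}\le C,\qquad\sum p_t^2k_t^2e^{C\theta k_t}+\max p_t\le\frac C{nhH},\qquad|f(t)|\le CHk_t^{1/2}.
\end{equation}
Let $v_t=u_t-\sum_sp_su_s$. By \eqref{coef}--\eqref{mom}, $\Var v_t\le Ck_t$ and $\E e^{4v_t}\le Ce^{C\theta k_t}$. Jensen's inequality gives $\sum p_te^{v_t}\ge1$, so
\[
|\widehat f(0)|\le\sigma|S_1|+|S_2|,\qquad S_1=\sum p_te^{v_t}\xi_t,\qquad S_2=\sum p_te^{v_t}f(t).
\]

\emph{The term $S_1$.} We use the second-order Stein formula \cite{Stein,BZ}. If $U$ is a smooth vector field such that $U(\xi)$ and $\nabla U(\xi)$ are square integrable, then
\[
\E(\xi\cdot U-\operatorname{div}U)^2=\E|U|^2+\E\operatorname{tr}\big((\nabla U)^2\big)\le\E|U|^2+\E\|\nabla U\|_{\rm HS}^2 .
\]
Take $U_t=p_te^{v_t}$ for $t\in\T$, and $U_t=0$ otherwise. The vector $\nabla v_t$ is Gaussian with $\E|\nabla v_t|^2\le2\Var v_t$, so $\E|\nabla v_t|^4\le Ck_t^2$. By the Cauchy--Schwarz inequality and \eqref{mom}, the right side is at most $C/(nhH)$.

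Since $\Delta_t^*\le Ch\le C\sigma$, \eqref{coef} shows that every partial derivative of every $u_s$ has $L^4$ norm $O(\theta)$. Hence $\operatorname{div}U=\sum p_te^{v_t}\,\partial v_t/\partial\xi_t$ has $L^2$ norm $O(\theta)$. As $\theta^2\le1/m\le1/(nhH)$, we conclude that $\E S_1^2\le C/(nhH)$.

\emph{The term $S_2$.} Extend the noise to the whole lattice. Let $(\Gamma_t)$ be a centered Gaussian field with the same covariance as $H^{-2}(\mathcal E_t-\sum_sp_s\mathcal E_s)$. By \eqref{ker},
\[
\Var\Gamma_t\le C,\qquad\Var(\Gamma_t-\Gamma_s)\le C\lambda^2(|t-s|/\eta)^\gamma .
\]
The inequality $|e^a-e^b|\le|a-b|(e^a+e^b)$ shows that Lemma \ref{l1} applies in $L^2$ to $X_t=c\,e^{\Gamma_t}$, with $\lambda_0=\lambda$.

Put $\nu_0=4H^{-4}\Var\mathcal C_t\le C$. The covariance of $\sum_sp_s\mathcal C_s$ with any $\mathcal C_t$, and its own variance, are at most $2\max p\cdot\Var\mathcal C_t$ in absolute value. Therefore, for $t,s\in\T$,
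\[
\Var(v_t+v_s)=\Var(\Gamma_t+\Gamma_s)+2\nu_0+O(\epsilon_{ts}),\qquad\epsilon_{ts}=\max p+\mathbf 1_{s=\pm t}+\theta(k_t+k_s).
\]
By \eqref{mgf},
\[
\big|\E e^{v_t+v_s}-e^{\nu_0}\E e^{\Gamma_t+\Gamma_s}\big|\le C\epsilon_{ts}\,e^{C\theta(k_t+k_s)}.
\]
Multiply by $p_tp_s|f(t)f(s)|$ and sum over $t$ and $s$. By \eqref{mom} and Lemma \ref{l1},
\begin{align*}
\E S_2^2&\le C\,\E\Big(\sum p_tf(t)e^{\Gamma_t}\Big)^2+CH^2\Big(\frac1{nhH}+\theta\Big)\\
&\le C\Big(H^4+\lambda^2H^2\Big(\frac H\eta\Big)^\gamma+\frac1n+\frac{H^2}{nhH}+\frac{\sigma^2}m\Big).
\end{align*}
The second term is the last term of \eqref{bound}. Each of the last three is at most $\sigma^2/(nhH)$. This proves \eqref{bound}.

With a central weight, the estimate becomes $(1-w_0)\widehat f(0)+w_0\varepsilon(0)$, where $0\le w_0\le1$ and $w_0\le\max_tp_te^{v_t}$. The last assertion follows from $\E w_0^2\varepsilon(0)^2\le\sum p_t^2\,\E\big(e^{2v_t}\varepsilon(0)^2\big)\le C\sigma^2/(nhH)$.

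\subsection{Proof of Theorem \ref{t3}}\label{p3}

Since $\mathcal F_\beta(L,\delta)\subset\mathcal F_4(CL,\delta)$ for $\beta>4$, we may assume $\beta\le4$. The parameters \eqref{par} satisfy $\eta^{\beta-2}h^2=H^2$, $h^2\le H\le h\le\eta\to0$ and $NH\to\infty$. Moreover $\lambda=\sigma^2\eta^{(\beta+6)/4}$ if $\gamma=1$, and $\lambda=\sigma^2\eta$ if $\gamma=2$. Thus Theorem \ref{t2} applies for large $n$, and
\[
H^4=\frac1{nhH}=\frac1{n\eta^{2+\gamma}H^{2-\gamma}}=n^{-r}.
\]

\subsection{Proof of Theorem \ref{t4}}\label{p4}

In this section the constants may depend on $\sigma$ and $\Lambda$, but not on $m_0$. We take $m_0$ large, so that $\theta\le\Lambda/\sqrt{m_0}$ is as small as needed. The condition $\lambda\le\Lambda$ gives $H^2\ge c/N$, so $NH\to\infty$. Put
\[
b=\min(h,H),\qquad l=\min(h,H/\eta),\qquad B=\sum p_tf(t).
\]
Call an image \emph{tame} if $\Delta_t^*\le Cbk_t^{1/2}$ on $\T$ and $\sum_\T\omega^{1/2}\le C\sum_\T\omega$. For a tame image, $\sum p_tk_t^2e^{C\theta k_t}\le C$.

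\begin{lemma}\label{l2}
Let $f\in\mathcal H_\beta(L)$ be tame, and write $R=R(f)$. Then
\begin{align}
|B|+\theta&\le C(\sqrt R+\theta b),\label{la}\\
\Big(\sum p_t^2\Big)^{1/2}&\le C(\sqrt R+\theta+b^2),\label{lb}\\
\frac1{H^2}\Big(\sum_y\Big(\sum_tp_tf(t)\kappa(y-t)\Big)^2\Big)^{1/2}&\le C(\sqrt R+\theta).\label{lc}
\end{align}
\end{lemma}

\begin{proof}
Write $\widehat f(0)=S/Z$, with $S=\sum p_te^{u_t}Y(t)$ and $Z=\sum p_te^{u_t}$. By \eqref{coef} and \eqref{mgf}, $\E Z^4\le C$ and
\[
1\le M_t:=\E e^{u_t}=Me^{O(\theta k_t)},
\]
where $M\asymp1$ does not depend on $t$. Let $\E_t$ denote expectation under the density $e^{u_t}/M_t$. For any variable $\Phi$ with $\E\Phi^4\le C$, H\"older's inequality gives
\begin{equation}\label{test}
\Big|\sum p_tM_t\,\E_t[Y(t)\Phi]\Big|=\big|\E[\widehat f(0)Z\Phi]\big|\le C\sqrt R .
\end{equation}
Under $\E_t$, the vector $\xi$ is Gaussian with covariance $Q_t=(I+2A_t)^{-1}$ and mean $\mu_t=Q_t\zeta_t$. By \eqref{coef} and the Neumann series, $Q_t-I+2A_t$ has absolute row sums $O(\theta^2)$ and Hilbert--Schmidt norm $O(\theta)$. Also $\|\mu_t\|_\infty\le C\theta\Delta_t^*$, $|\mu_t|\le C\Delta_t^*$ and $|f(t)|\le\Delta_t^*\le C$. We apply \eqref{test} four times.

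For $\Phi=1$, we have $\E_tY(t)=f(t)+O(\theta\Delta_t^*)$. The sum in \eqref{test} is therefore $MB+O(\theta b)$.

For $\Phi=\xi_0$, we use $A_t(t,0)=-\sigma^2\kappa(0)/H^2$ to get
\[
\E_t[Y(t)\Phi]=\sigma Q_t(t,0)+\mu_t(0)\,\E_tY(t)\ge c\theta-C\theta\Delta_t^*.
\]
These two choices give \eqref{la}.

For $\Phi=\phi\cdot\xi$ with $\phi=p/|p|$,
\[
\E_t[Y(t)\Phi]=\sigma(Q_t\phi)_t+(\phi\cdot\mu_t)\,\E_tY(t)\ge\sigma\phi_t-C\theta-C(\Delta_t^*)^2 .
\]
This gives \eqref{lb}.

Finally let $\Phi=\sum_y\phi_y(\xi_y^2-1)$, where $\phi$ is any unit vector. Since $A_t(y,y)=\sigma^2\kappa(y-t)/H^2$,
\[
\E_t\Phi=\sum_y\phi_y\big(Q_t(y,y)-1+\mu_t(y)^2\big)=-\frac{2\sigma^2}{H^2}\sum_y\phi_y\kappa(y-t)+O(\theta),
\]
and this quantity is bounded. The covariance of $\xi_t$ and $\Phi$ under $\E_t$ is $2\sum_y\phi_yQ_t(t,y)\mu_t(y)=O(\theta)$. Thus the sum in \eqref{test} equals
\[
-\frac{2\sigma^2M}{H^2}\sum_y\phi_y\sum_tp_tf(t)\kappa(y-t)+O(\theta).
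\]
Taking the supremum over $\phi$ gives \eqref{lc}.
\end{proof}

Let $\cR=n^{-1}+\sup_{\mathcal F_\beta(L,\delta)}R$. Since $r<1$, it suffices to prove $\cR\ge cn^{-r}$. For a small constant $a>0$, the images
\[
f_1(t)=\delta(t_1+at_2^2),\qquad f_2(t)=\delta(e^{at_1}-1)/a
\]
belong to $\mathcal F_\beta(L,\delta)$. For $f_1$ we have $\Delta_t(y)=f_1(t)+2a\delta t_2y_2$, so $\rho^2=f_1^2+\chi_1\eta^2t_2^2$ with $\chi_1\asymp1$. Summation row by row gives
\begin{equation}\label{m1}
\sum_\T\omega^j\asymp nbl,\qquad j=\tfrac12,1,2.
\end{equation}
For the lower estimate, note that $\omega\ge c$ on $W$ if $H\ge h$, and on $\{|t_2|\le l/2,\ |t_1+at_2^2|\le H/4\}\subset W$ otherwise. For $f_2$ we have $\Delta_t(y)=e^{ay_1}f_2(t)$, so $\rho^2=\chi_2f_2^2$ with $\chi_2\asymp1$, and $\sum_\T\omega^j\asymp nbh$. In both cases $\Delta_t^*\le C\rho(t)\le Cbk_t^{1/2}$, so both images are tame.

Each row of $W$ is an interval $|t_1|\le h'$, with $h'\ge h/2$ when $|t_2|\le h/2$. For $c'\ge0$,
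\begin{equation}\label{rowid}
\int_{-h'}^{h'}(\delta t_1+c')\,e^{-(\delta t_1+c')^2/H^2}dt_1=\frac1\delta\int_{|\delta h'-c'|}^{\delta h'+c'}ue^{-u^2/H^2}du\ge0.
\end{equation}

\emph{Step 1: the bias across the level line.} Suppose first that $H\le h/C_0$, where $C_0\ge4$ is a large constant. Take $f_2$ and $\Sigma=[-1,1]\times[-h,h]$. Substituting $u=f_2(t)$ and pairing $u$ with $-u$, we find
\[
\int_\Sigma\omega f_2=2h\int\frac{ue^{-\chi_2u^2/H^2}}{\delta+au}\,du\le-cH^3h+Che^{-c/H^2}.
\]
The symmetric set $\Sigma\setminus W$ lies in $\{|t_2|\ge h-t_1^2/h\}$, and $|(\omega f_2)(t)+(\omega f_2)(-t)|\le CH^2e^{-ct_1^2/H^2}$. So this set contributes $O(H^5/h)$. We fix $C_0$ so large that $|\int_W\omega f_2|\ge cH^3h$.

If $H>h/C_0$, take $f_1$. Then $\rho\le CH$ on $W$, and \eqref{rowid} gives $\int_W\omega f_1\ge ch^4$.

In both cases the argument for \eqref{riem} applies with $b$ in place of $H$, and yields $|B|\ge cb^2-C/N$. By \eqref{la}, $b^2+\theta\le C\sqrt\cR+C\theta b$. Since $2\theta b\le\sqrt\theta\,(b^2+\theta)$ and $\theta$ is small,
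\begin{equation}\label{s1}
b^2+\theta\le C\sqrt\cR.
\end{equation}
From now on, the right sides in Lemma \ref{l2} may be replaced by $C\sqrt\cR$ for tame $f\in\mathcal F_\beta(L,\delta)$.

\emph{Step 2: the variance.} By \eqref{lb} for $f_1$ and \eqref{m1},
\begin{equation}\label{s2}
\cR\ge c/(nbl).
\end{equation}
If $H>h/C_0$, then $b\asymp l\asymp h$, and $\cR\ge c(h^4+1/(nh^2))\ge cn^{-2/3}$. If $n^{-1/6}<H\le h/C_0$, then \eqref{s1} gives the same bound. We may therefore assume $b=H\le\min(h/C_0,n^{-1/6})$. The condition $\lambda\le\Lambda$ then gives $\eta\ge c/(NH^2)\ge cH$.

\emph{Step 3: the noise energy.} Take $f_1$, and let $J=\ln n$ and $\T'=\{t\in\T:\rho(t)\le JH\}$. By tameness, the weight of $\T\setminus\T'$ is $O(e^{-J^2/2})$. The set described after \eqref{m1} shows that $\sum_{\T'}p_tf_1(t)^2\ge cH^2$.

Let $\mathbf D$ be the union of the patches centered in $\T'$. On $\mathbf D$ we have $|f_1(y)|\le C(\eta+JH)$ and $|y_2|\le C(\eta+JH/\eta)$. Put $\phi=\big(f_1-a\delta\sum_y\kappa(y)y_2^2\big)\mathbf 1_{\mathbf D}$. Then $\sum_y\phi_y\kappa(y-t)=f_1(t)$ for $t\in\T'$, and hence
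\[
\sum_y\phi_y\sum_tp_tf_1(t)\kappa(y-t)\ge cH^2,\qquad|\phi|^2\le Cn(\eta+JH)^3(\eta+JH/\eta).
\]
By \eqref{lc}, $\cR\ge c/|\phi|^2$. If $\eta^2\le JH$, then $|\phi|^2\le CnJ^4\eta^2H\le CnJ^5H^2$. With \eqref{s1} this gives $\cR\ge c(nJ^5)^{-2/3}$, which is of larger order than $n^{-r}$. So we may assume $\eta^2>JH$. Then $|\phi|^2\le Cn\eta^4$, which proves the case $\gamma=2$ of
\begin{equation}\label{s3}
\cR\ge\frac c{n\eta^{2+\gamma}H^{2-\gamma}}.
\end{equation}

For $\gamma=1$, note that now $l\le\eta$ and $l^2\le H$. There are at least $cnH\eta$ pixels $y$ with $\eta\le y_1\le\eta+H$ and $|y_2|\le\eta/2$. For such a pixel, $\kappa(y-t)>0$ forces $t_1\ge0$, and so $f_1(t)\ge0$. The points with $H\le t_1\le2H$ and $|t_2|\le l/2$ carry a fixed fraction of the weight $p$. They satisfy $\kappa(y-t)\ge c/m$ and $f_1(t)\ge\delta H$. Thus $\sum_tp_tf_1(t)\kappa(y-t)\ge cH/m$, and \eqref{lc} gives $\cR\ge cH^{-4}nH\eta(H/m)^2$. This is \eqref{s3}.

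\emph{Step 4: the bias along the level line.} Let $\bar\beta=\min(\beta,4)$. We claim that
\begin{equation}\label{s4}
\eta^{\bar\beta-2}l^2\le C\sqrt\cR.
\end{equation}
For $\beta\ge4$ this follows from $\eta l\le H$ and \eqref{s1}. For $\beta<4$ put
\[
\tau=\min(1,h/\eta),\quad\alpha=a\eta^{\beta-2}l^2/\tau^2,\quad\psi(t)=1-\cos(t_2/\eta),\quad f_3(t)=\delta t_1+\alpha\psi(t).
\]
Since $l\le\tau\eta$, we have $\alpha\le a\eta^\beta$, so $f_3\in\mathcal F_\beta(L,\delta)$. We also have $\alpha\tau\le a\eta l\le aH$, so $\Delta_t(y)=\delta t_1+O(H)$ for $t\in W$. Hence $f_3$ is tame, $\sum_\T\omega\asymp nhH$, and \eqref{riem} applies.

In the notation of Lemma \ref{l1}, $q$ depends only on $t_2$, and $z=\delta t_1+\widehat\kappa\alpha\psi$, where $\widehat\kappa=\sum_y\kappa(y)\cos(y_2/\eta)\in[0,1-c]$. By \eqref{rowid}, $\int_W\omega z\ge0$. Therefore
\[
\int_W\omega f_3\ge(1-\widehat\kappa)\,\alpha\int_W\omega\psi\ge c\alpha\tau^2hH .
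\]
So $B\ge c\eta^{\beta-2}l^2-C/N$, and \eqref{la} gives \eqref{s4}.

\emph{Step 5: optimization.} By \eqref{s1} and \eqref{s4},
\begin{equation}\label{Hl}
H\le C\cR^{1/4},\qquad l\le C\cR^{1/4}\eta^{-(\bar\beta-2)/2}.
\end{equation}
Substitution in \eqref{s2} and \eqref{s3} gives
\begin{equation}\label{eta}
\eta^{(\bar\beta-2)/2}\le Cn\cR^{3/2},\qquad\eta^{-(2+\gamma)}\le Cn\cR^{(6-\gamma)/4}.
\end{equation}
Eliminating $\eta$, we obtain $\cR\ge cn^{-r}$ with
\[
r=\frac{4(\bar\beta+2+2\gamma)}{12(2+\gamma)+(\bar\beta-2)(6-\gamma)},
\]
which is the exponent in \eqref{par}.

Suppose now that $\cR=O(n^{-r})$. The cases set aside in Steps 2 and 3 are then impossible for large $n$. The two inequalities \eqref{eta} determine the order of $\eta$. By \eqref{s2}, both bounds in \eqref{Hl} are attained up to constants, so $H$ and $l$ have the orders given for $H$ and $h$ in \eqref{par}. For $\beta<4$ this implies $l=o(H/\eta)$, and hence $h=l$.

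\emph{Step 6: critical points.} Take $f_4(t)=a|t|^2\in\mathcal H_\beta(L)$. Here $\rho^2\asymp|t|^4+\eta^2|t|^2$ and $\Delta_t^*\le C\rho(t)$. With $l'=\min(h,\sqrt H,H/\eta)$, we have $\sum_\T\omega^j\asymp nl'^2$ for $j=\frac12,1,2$, and $B\ge cl'^2$. Thus $f_4$ is tame. By \eqref{la}, \eqref{lb} and \eqref{s1},
\[
R(f_4)+\cR\ge c\big(l'^4+1/(nl'^2)\big)\ge cn^{-2/3}.
\]
This proves the second inequality of the theorem.

\subsection{Proof of Theorem \ref{t5}}\label{p5}

Let $r=(\beta+6)/(\beta+10)$, so that $0<18r-12\le6/13$. The constants may depend on $\sigma$. With the notation \eqref{gA}, we first show that for large $n$ and every $x\in\mathbf I_0$,
\begin{equation}\label{loc}
\E\big(\widehat f(x)-f(x)\big)^2\le C(A/n)^{2/3}\min\big\{1,(g_*/g)^{18r-12}\big\}+C/n.
\end{equation}

\emph{The polynomial fit.} Let $\tau=n^{-1/10}$. The fitted derivatives of order $j=1,2$ are Gaussian, with bias $O(\tau^{\beta-j})$ and standard deviation $O(\tau^{-j}(n\tau^2)^{-1/2})=O(\tau^{4-j})$. Outside an event of probability $O(e^{-cn^{1/5}})$, their errors are therefore $O(\tau^{\beta-j})$. The exceptional event contributes $O(1/n)$ to the risk, because the error of the algorithm never exceeds $C+\max|\varepsilon|$.

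Uniformly in $x$ and $f$, we have $\tau^{\beta-2}=o(A)$. We also have $\tau^{\beta-1}=o(g_*)$, since $g_*\ge n^{-(\beta-1)/18}$. Outside the exceptional event, it follows that $\tilde A\in[A/2,4A]$. If step 2 of the algorithm is used, then $g\le Cg_*$. If step 3 is used, then $g\ge cg_*$ and $\tilde g\in[g/2,4g]$. Because of the rounding, the selected parameters belong to a deterministic set of bounded size. It suffices to prove \eqref{loc} for each member of this set.

\emph{Step 2 of the algorithm.} Here $h\le Cn^{-1/24}$, so $h^{\beta-2}\le CA$. By symmetry of the window, the bias is $O(Ah^2+h^\beta)=O(Ah^2)$. The variance is $O(1/(nh^2))$, so the risk is $O((A/n)^{2/3})$.

\emph{Step 3 of the algorithm.} The definition of $A$ gives $\ell\le Cg^{1/(\beta-1)}\le C$. Thus $\varsigma=1/(\tilde g\ell)\ge c$. Consider the image $F(s)=\varsigma f(x+\ell s)$. We have $|\nabla F(0)|\in[1/4,2]$ and $|\partial_i\partial_jF(0)|\le2$. The H\"older constant of the second derivatives of $F$ is at most $L\ell^{\beta-1}/\tilde g\le C$. So $F$ satisfies the hypotheses on the image in Theorem \ref{t2}, on a fixed square around $0$ and with constants independent of $C_1$. The proof of that theorem uses the image only on such a square, and does not require $N$ to be an integer.

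After this change of scale, the noise level is $\sigma\varsigma$, and the other quantities become
\[
n_1=n\ell^2=\varsigma^8\eta_1^{-(\beta+10)},\qquad\eta_1,\qquad h_1=\eta_1^{(10-\beta)/4}/\varsigma,\qquad H_1=\eta_1^{(\beta+6)/4}/\varsigma .
\]
We compute
\[
\eta_1^{\beta-2}h_1^2=H_1^2,\quad\frac{h_1^2}{H_1}=\frac{\eta_1^{(14-3\beta)/4}}\varsigma,\quad\sqrt{n_1}\,H_1=\varsigma^3\eta_1^{-(\beta+14)/4},\quad\lambda=\sigma^2\eta_1 .
\]
If $C_1$ is large, then $\eta_1$ is small and all conditions of Theorem \ref{t2} hold. The three terms of \eqref{bound} are of order $\varsigma^{-4}\eta_1^{\beta+6}$. In the original units, the risk is at most
\[
C\varsigma^{-6}\eta_1^{\beta+6}=C(\tilde A/n)^{2/3}(\tilde g_*/\tilde g)^{18r-12}.
\]
This proves \eqref{loc}.

\emph{Summation over the pixels.} If $A=n^{-(\beta-2)/24}$, then $(A/n)^{2/3}\le n^{-r}$, because $r-2/3\le(\beta-2)/36$. At the remaining pixels put $\ell_*=A^{1/(\beta-2)}\in[n^{-1/24},C]$ and $v=g/\ell_*^{\beta-1}\in[0,1]$. For $v>0$,
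\[
(A/n)^{2/3}(g_*/g)^{18r-12}=n^{-r}\,v^{12-18r}\,\ell_*^{\,2(\beta-2)(3-\beta)/(\beta+10)}\le Cn^{-r}v^{-6/13}.
\]
Let $\mathbf B_\epsilon$ be the set of remaining pixels with $v\le\epsilon$. We claim that
\begin{equation}\label{count}
\operatorname{card}\mathbf B_\epsilon\le Cn\epsilon\qquad\text{for }n^{-1/3}\le\epsilon<1.
\end{equation}
The argument is in the spirit of the Glaeser inequalities of \cite{GG}. At $x\in\mathbf B_\epsilon$ we have $v<1$, so $A=|\partial_i\partial_jf(x)|$ for some pair $(i,j)$. Fix this pair and a grid line parallel to the $i$-th axis. For each such $x$ on the line, let $J_x$ be the segment of the line with center $x$ and radius $c\ell_*(x)$. If $c$ is small, all second derivatives vary by at most $A(x)/2$ on $J_x$.

Hence $\partial_jf$ is monotone on $J_x$, with slope at least $A(x)/2$ in absolute value. Every $x'\in\mathbf B_\epsilon\cap J_x$ has $A(x')\le2A(x)$, and so $|\partial_jf(x')|\le C\epsilon A(x)\ell_*(x)$. The number of these pixels is at most $C\epsilon N\ell_*(x)+1\le C\epsilon N|J_x|$. From the segments $J_x$, extract a subfamily with the same union that covers no point more than twice. Its total length is at most $2$. Summing over this subfamily, the $N$ lines and the pairs $(i,j)$ proves \eqref{count}.

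By \eqref{loc} and \eqref{count}, the pixels with $v\le n^{-1/3}$ contribute $O(n^{-1/3}n^{-2/3})$ to the mean error. Grouping the others according to $2^{-k-1}<v\le2^{-k}$, we find that they contribute at most
\[
Cn^{-r}\sum_{k\ge0}2^{-k}2^{6k/13}=O(n^{-r}).
\]
This completes the proof.

\end{document}
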